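# THE CRITICAL HALO: SHARP ERROR AND READOUT LAWS FOR EQUISPACED TANH MLPS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A single tanh layer with equispaced centers can approximate analytic functions to very high precision. The QUILL construction does so with a *halo* of about $\sqrt N$ extra centers on each side of an $N$-cell grid. We determine how large this halo must be. For every analytic target with a nonzero endpoint derivative, we find the best approximation error up to constant factors, jointly in the grid size, the halo size $R$, and the relative bandwidth $\lambda$. The error is the sum of an aliasing term with exponent $\pi^2/\lambda$ and a boundary term with exponent $\Psi(\lambda(R+\frac12))/\lambda$, where $\Psi$ is an explicit dilogarithmic function. The exponents meet at a **critical halo** $R\sim2.1753/\lambda$, independently of $N$. Without a halo, $19.4\%$ of the attainable digits remain. Bounded readouts require the larger halo $R\sim\lambda^{-1}\log(1/\lambda)$. Consequently, a squaring module in this geometry with slope at least one, error $\varepsilon$, and bounded readout has optimal width $\Theta(\log(1/\varepsilon)\log\log(1/\varepsilon))$.

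## 1 INTRODUCTION

Explicit constructions can place accurate numerical routines in the weights of a network. QUILL (Anonymous, 2027) uses translates of one tanh feature on a uniform grid. On the whole line, such a grid is limited by aliasing. On an interval, the grid must stop, and the missing features leave an error near each endpoint. QUILL controls this error by continuing the grid for $R=\lceil\sqrt N\rceil$ centers beyond the domain.

The first question is accuracy. QUILL's boundary estimate decays as $e^{-\lambda R^2/4}$, where $\lambda$ is the product of slope and spacing. Comparing it with the aliasing factor $e^{-\pi^2/\lambda}$ shows that $R\approx2\pi/\lambda$ suffices. The estimate says nothing when $\lambda R<2\log2$, and it has no accompanying lower bound. It therefore leaves open whether a halo is needed at all.

The second question is the size of the readout. QUILL's readout bound is independent of width at fixed $\lambda$, and its appendix restricts the logarithmic-width statement to a fixed design. High precision at small width, however, requires $\lambda\to0$. Whether logarithmic width and bounded readout persist together in this limit depends on the halo.

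We answer both questions. Our contributions are:

- **A two-sided error law (Section 3):** We determine the best $L^p$ error for each individual target, up to constants independent of $N$, $R$, $\lambda$, and $p$ (Theorem 3.1). The lower bound holds for arbitrarily large readouts. The law locates the smallest sufficient halo to within a bounded number of neurons (Corollary 3.1.1).
- **A width–readout law (Section 4):** With $L=\log(1/\varepsilon)$, a squaring module with readout norm at most $A$ has optimal width $\Theta(L\log(L/\log A))$ (Theorem 4.1). In this geometry, width $O(L)$ forces a readout that grows as a power of $1/\varepsilon$.

## 2 RELATED WORK

**Quasi-interpolation and exterior centers.** Saturation errors on full lattices are classical (Maz'ya & Schmidt, 2007). On bounded domains, Adcock et al. (2024) obtain stable least-squares approximations by placing radial basis functions throughout a larger region. QUILL reduces the exterior grid by a rational boundary correction. It is the closest earlier work, and we reuse its contour representation (Lemma A.1). We replace its boundary estimate by the exact exponent and prove matching lower bounds.

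**Prescribed neural dictionaries.** Li et al. (2026) prove sharp Sobolev rates for fixed translates of tanh. Bi & Deng (2026a; 2026b) establish approximation rates and condition-number estimates for deterministic localized dictionaries. Our question concerns the exponentially small error on analytic targets and its dependence on the exterior centers.

**Rational approximation and analytic continuation.** Translated sigmoids are rational functions with exponentially clustered poles (Huybrechs & Trefethen, 2024). Herremans et al. (2023) use a polynomial term in place of distant poles, and Platte & Driscoll (2005) apply potential theory to equispaced Gaussians. Our upper bound uses the classical Chebyshev–Markov rational functions (Achieser, 1956). Our readout lower bound uses the exponential loss of accuracy under continuation along a strip (Trefethen, 2020).

## 3 ACCURACY AS A FUNCTION OF THE HALO

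### 3.1 THE DICTIONARY

Let $\Omega=[-1,1]$ and $0<\lambda\le1$. For integers $N\ge1$ and $R\ge0$, set
$$h=\frac2N,\qquad x_j=-1+jh,\qquad \gamma=\frac\lambda h,\qquad \phi_z(x)=\tanh\big(\gamma(x-z)\big).$$
Let $V_R$ be the real span of $1$ and the features $\phi_{x_j}$, $-R\le j\le N+R$. The *readout norm* of a network in $V_R$ is the $\ell_1$ norm of its coefficients, including the bias. The *scaled halo* and the width are
$$\rho=\lambda\left(R+\tfrac12\right),\qquad W=N+2R+1=\frac{2(\gamma+\rho)}\lambda. \tag{1}$$

An *analytic target* is a function that is real on $\Omega$ and holomorphic near $\Omega$. Norms are taken with respect to $dx/2$, so $p=2$ gives the RMS error. Write
$$E_p(f)=\inf_{q\in V_R}\|f-q\|_p .$$

The boundary error is governed by
$$\Psi(\rho)=2\int_{-\infty}^{\rho}\operatorname{arsinh}(e^t)\,dt=\frac{\pi^2}6+a^2+2a\log(1-e^{-2a})-\operatorname{Li}_2(e^{-2a}), \tag{2}$$
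where $a=\operatorname{arsinh}(e^\rho)$. This function is increasing, and $\Psi(0)\approx1.9104$. The equation $\Psi(\rho_*)=\pi^2$ has the unique solution $\rho_*\approx2.1753$, with $\Psi'(\rho_*)\approx5.743$.

### 3.2 TWO TERMS DETERMINE THE ERROR

**Theorem 3.1** (Halo law)**.** *Let $f$ be an analytic target with $|f'(-1)|+|f'(1)|>0$. There is a constant $K_f$ such that, whenever $0<\lambda\le1$, $0\le R\le N$, $\gamma\ge K_f\log(2/\lambda)$, and $1\le p\le\infty$,*
$$E_p(f)\;\asymp\;\underbrace{\frac{e^{-\pi^2/\lambda}}{\lambda N}}_{\text{aliasing}}\;+\;\underbrace{\frac{e^{-\Psi(\rho)/\lambda}}{N\,(\lambda N)^{1/p}}}_{\text{boundary}} . \tag{3}$$
*The implied constants depend only on $f$.*

The proof is in Appendix A. A change of variable expresses the distance from an omitted feature to $V_R$ through a Blaschke product. For a distant omitted feature, a retained center at $1+t/\gamma$ contributes a factor close to $\exp(-2\operatorname{arsinh}e^t)$. Multiplying these factors gives $\Psi$. The interior centers also contribute, which explains why $\Psi(0)>0$.

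### 3.3 THE CRITICAL HALO DOES NOT GROW WITH THE GRID

**Corollary 3.1.1** (Critical halo)**.** *Under the hypotheses of Theorem 3.1, fix a sufficiently large constant $K$. The least $R$ for which $E_\infty(f)\le Ke^{-\pi^2/\lambda}/(\lambda N)$ is*
$$R_{\min}=\frac{\rho_*}{\lambda}-\frac{\log(1/\lambda)}{\Psi'(\rho_*)}+O_{f,K}(1). \tag{4}$$

At QUILL's default bandwidth $\lambda=1/4$, nine centers per side give $\rho>\rho_*$. In RMS, the boundary term has an additional factor $(\lambda N)^{-1/2}$. The halo that balances the two terms therefore *shrinks* as the grid is refined.

**Corollary 3.1.2** (Digits supplied by the halo)**.** *Under the hypotheses of Theorem 3.1, let $\lambda\to0$, $\rho\to\rho_0<\infty$, and $\log N=o(1/\lambda)$. Then*
$$\lambda\log\frac1{E_p(f)}\longrightarrow\min\{\pi^2,\Psi(\rho_0)\}. \tag{5}$$
*Moreover, for every analytic target and every sufficiently large fixed slope $\gamma$, the halo-free dictionary satisfies $E_\infty(f)\le C_fe^{-0.95N/\gamma}$ for $N\ge2\gamma$.*

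Thus geometric convergence needs no halo. The critical halo multiplies the number of correct digits by $\pi^2/\Psi(0)\approx5.17$, and enlarging it further leaves the exponent unchanged.

| Scaled halo $\rho$ | $0$ | $1$ | $2$ | $\rho_*$ | $2\pi$ |
|---|---|---|---|---|---|
| Exponent from QUILL's stated bound | none | none | $1.00$ | $1.18$ | $9.87$ |
| Exact exponent (5) | $1.91$ | $4.48$ | $8.89$ | $9.87$ | $9.87$ |

Table 1: Error exponents as $\lambda\to0$. An entry $\alpha$ corresponds to error $e^{-(\alpha+o(1))/\lambda}$.

## 4 BOUNDED READOUTS NEED A LARGER HALO

A short halo replaces the missing features by extrapolation, which can require large coefficients. Let $W(f;\varepsilon,A)$ be the least width of a network with RMS error at most $\varepsilon$ and readout norm at most $A$. The minimum is over all dictionaries of Section 3.1 with $\gamma\ge1$.

**Theorem 4.1** (Width–readout law)**.** *Let $L=\log(1/\varepsilon)$. For every analytic target $f$ there are constants $A_0,c_0,C>0$ such that, for $A_0\le A\le\varepsilon^{-c_0}$,*
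$$W(f;\varepsilon,A)\le C\,L\log\frac{L}{\log A}. \tag{6}$$
*The network attaining this bound also has uniform error at most $\varepsilon$. For $f(x)=x^2$, the reverse inequality holds with another positive constant.*

Appendix B gives the proof and identifies the corresponding halo. Consider squaring with $\lambda\asymp1/L$ chosen to put aliasing below $\varepsilon$, and with width polynomial in $L$. A bounded readout requires
$$\rho\ge\log\frac1\lambda-\log\log\frac1\lambda-O(1),$$
and it is attainable with $\rho=\log(1/\lambda)+O(1)$. Accuracy and bounded readout therefore have different thresholds:
$$R\sim\frac{\rho_*}{\lambda}\qquad\text{and}\qquad R\sim\frac{\log(1/\lambda)}{\lambda}.$$

## 5 DISCUSSION

The bandwidth determines the halo. Approximately $2.1753/\lambda$ exterior centers per side bring the error to the aliasing floor, and additional centers serve to reduce the readout. Theorem 4.1 also shows that QUILL's fixed-design restriction is essential: its dictionaries cannot combine logarithmic width with bounded readout as $\varepsilon\to0$.

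These results concern approximation in exact arithmetic. We have not optimized the implied constants, and we report no floating-point experiments. For targets with $f'(-1)=f'(1)=0$, we claim only the upper bound in (3). The corresponding laws for GELU and SiLU remain open.

## REFERENCES

N. I. Achieser. *Theory of Approximation*. Ungar, 1956.

Ben Adcock, Daan Huybrechs, and Cécile Piret. Stable and accurate least squares radial basis function approximations on bounded domains. *SIAM Journal on Numerical Analysis*, 2024.

Anonymous. QUILL: In-weight computation with MLPs. Under review at ICLR, 2027.

Ran Bi and Weibing Deng. Fully deterministic shallow neural networks with localized activations: Construction and optimal Sobolev approximation. arXiv:2610.09338, 2026a.

Ran Bi and Weibing Deng. Fully deterministic shallow neural networks with localized activations: Condition number estimates. arXiv:2610.09357, 2026b.

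Astrid Herremans, Daan Huybrechs, and Lloyd N. Trefethen. Resolution of singularities by rational functions. *SIAM Journal on Numerical Analysis*, 2023.

Daan Huybrechs and Lloyd N. Trefethen. Sigmoid functions, multiscale resolution of singularities, and $hp$-mesh refinement. *SIAM Review*, 2024.

Mohsin Javed and Lloyd N. Trefethen. A trapezoidal rule error bound unifying the Euler–Maclaurin formula and geometric convergence for periodic functions. *Proceedings of the Royal Society A*, 470:20130571, 2014.

Jia Li, Tong Mao, and Jinchao Xu. Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520, 2026.

Vladimir Maz'ya and Gunther Schmidt. *Approximate Approximations*. American Mathematical Society, 2007.

Rodrigo B. Platte and Tobin A. Driscoll. Polynomials and potential theory for Gaussian radial basis function interpolation. *SIAM Journal on Numerical Analysis*, 2005.

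Thomas Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press, 1995.

Lloyd N. Trefethen. Quantifying the ill-conditioning of analytic continuation. *BIT Numerical Mathematics*, 2020.

## A PROOF OF THE HALO LAW

We first represent the target using a long halo. We then remove the unwanted features and construct dual functionals showing that the resulting error is necessary.

### A.1 SETUP AND LONG-HALO REPRESENTATION

Choose $0<\delta\le1/2$ so that $f$ is holomorphic and bounded within distance $5\delta$ of $\Omega$. Positive constants $c,C$ depend only on $f$ and may change between occurrences. Throughout this appendix, $\gamma\ge\gamma_0(f)$ is sufficiently large. Put
$$\mathcal E=\gamma^{-1}e^{-\pi^2/\lambda},\qquad \chi=\lambda^{-1}e^{-\gamma\delta},\qquad d=\frac\pi{2\gamma}.$$
Note that $e^{-2\gamma\delta}\le Ch\chi$. Under the hypotheses of Theorem 3.1, enlarging $K_f$ makes both $\chi$ and $\gamma\lambda^{-1}e^{-\gamma\delta/8}$ as small as we wish.

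Choose an integer $R_0$ with $r_0=(R_0+\frac12)h\in[\delta,2\delta]$, and let $J=[-1-r_0,1+r_0]$. Call the lines $\Re z=\pm(1+r_0)$ the *far lines*. Define
$$a_\gamma(z)=\frac{f(z+id)-f(z-id)}{2id},\qquad w_j=\frac h2a_\gamma(x_j).$$
On $J+i[-2\delta,2\delta]$ we have $a_\gamma=f'+O(1/\gamma)$, and $a_\gamma$ is real on $J$. The following lemma restates Lemmas A.1.2–A.1.4 of Anonymous (2027) in the form we need.

**Lemma A.1** (Representation)**.** *There are complex measures $\nu_0,\nu$ on the far lines, of total variation at most $C$, such that on $\Omega$*
$$f=\frac12\int_Ja_\gamma(t)\phi_t\,dt+\int\phi_z\,d\nu_0(z), \tag{A.1}$$
$$f=\sum_{j=-R_0}^{N+R_0}w_j\phi_{x_j}+\int\phi_z\,d\nu(z)+e,\qquad\|e\|_\infty\le C\mathcal E. \tag{A.2}$$

*Proof.* Integrating around $J+i[-d,d]$ gives
$$f(x)=\frac\gamma{2\pi i}\oint f(z)\coth\big(\gamma(z-x)\big)\,dz.$$
The horizontal sides give the first term of (A.1). On the vertical sides, whose total length is $4d$, use $\coth(\gamma(z-x))=-\phi_{z+id}(x)$. This defines $\nu_0$.

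Next, choose a multiple $\sigma$ of $2d$ in $[\delta,2\delta]$, and set
$$F(z)=\tfrac12a_\gamma(z)\phi_z(x),\qquad k(z)=\frac1{2i}\cot\frac{\pi(z+1)}h+\frac12\operatorname{sgn}\Im z.$$
The residue theorem on $J+i[-\sigma,\sigma]$, used as in Javed & Trefethen (2014), gives
$$h\sum_{j=-R_0}^{N+R_0}F(x_j)-\int_JF=\oint kF\,dz-2\pi i\sum_{\text{poles of }F}\operatorname{Res}(kF).$$
Here $|k(z)|\le(e^{2\pi|\Im z|/h}-1)^{-1}$. On the vertical sides, $|k|\le1$, and we absorb their contribution into $\nu$. On the horizontal sides, periodicity gives $|\phi_z(x)|\le1$. Their contribution is at most $Ce^{-2\pi\delta\gamma/\lambda}\le C\mathcal E$. Finally, $F$ has residues $O(1/\gamma)$ at $x\pm i(2\ell+1)d$. These contribute at most
$$\frac C\gamma\sum_{\ell\ge0}\big(e^{(2\ell+1)\pi^2/\lambda}-1\big)^{-1}\le C\mathcal E. \qquad\square$$

### A.2 ONE OMITTED FEATURE

For $-1<x<1$, and for $z$ either real or satisfying $|\Re z|>1$, define
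$$\xi(x)=\sqrt{\frac{\sinh\gamma(1+x)}{\sinh\gamma(1-x)}},\qquad y_z=\sqrt{\frac{\cosh\gamma(z+1)}{\cosh\gamma(z-1)}},\qquad\Delta_z=\phi_z(1)-\phi_z(-1).$$
We take the roots with positive real part. The map $\xi$ is an increasing bijection onto $(0,\infty)$. The subtraction formula for tanh gives
$$\frac{\phi_z(x)-\phi_z(-1)}{\phi_z(1)-\phi_z(x)}=\frac{\xi^2}{y_z^2},\qquad\text{so}\qquad\phi_z(x)-\phi_z(-1)=\Delta_z\frac{\xi^2}{\xi^2+y_z^2}. \tag{A.3}$$
For real $t$,
$$\frac d{dt}\log y_t=\frac{\gamma\Delta_t}2\in(0,\gamma). \tag{A.4}$$

Write $y_j=y_{x_j}$ when the subscript is the grid index $j$. By (A.3), the complex span of $V_R$ consists of the even rational functions of $\xi$ that are bounded at infinity and whose only possible poles are simple poles at $\pm iy_j$. Set
$$B(\xi)=\prod_{j=-R}^{N+R}\frac{\xi-iy_j}{\xi+iy_j},\qquad b(y)=B(iy)=\prod_{j=-R}^{N+R}\frac{y-y_j}{y+y_j}.$$
Since $y_{-z}=1/y_z$ and the grid is symmetric, $|b(y_{-z})|=|b(y_z)|$.

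**Lemma A.2** (Removal and duality)**.**

*(a) There is $q_z$ in the complex span of $V_R$ with*
$$|\phi_z(x)-q_z(x)|\le3|b(y_z)|\,|\phi_z(x)-\phi_z(-1)|\qquad(x\in\Omega). \tag{A.5}$$

*(b) For $u\in\Omega$ and $k\in\{1,2\}$, there is a linear functional $\Lambda_{u,k}$ that vanishes on $V_R$ and satisfies*
$$\Lambda_{u,k}\phi_z=\Delta_z\,b(y_z)^k\frac{y_u^2y_z^2}{(y_u+y_z)^4}, \tag{A.6}$$
$$|\Lambda_{u,k}g|\le\gamma\int_\Omega|g(x)|\operatorname{sech}^2\big(\gamma(x-u)\big)\,dx. \tag{A.7}$$

*Proof.* (a) Write $b=b(y_z)$. If $|b|\ge1/2$, take $q_z=\phi_z(-1)$. If $b=0$, take $q_z=\phi_z$. Otherwise let $T=(B+B^{-1})/2$. This function is even and bounded at infinity, and its poles are simple poles at $\pm iy_j$. It satisfies $|T|\le1$ on the real line. Define
$$q_z=\phi_z(-1)+\Delta_z\frac{\xi^2}{\xi^2+y_z^2}\left(1-\frac{T(\xi)}{T(iy_z)}\right).$$
The poles at $\pm iy_z$ cancel, so $q_z$ belongs to the required span. The estimate follows from $|T(iy_z)|^{-1}=2|b|/|1+b^2|\le3|b|$.

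(b) Regard $g$ as an even function of $\xi\in\mathbb R$, and put
$$\Lambda_{u,k}g=\frac1\pi\int_{\mathbb R}g\,B(\xi)^k\frac{iy_u^2\,\xi}{(\xi+iy_u)^4}\,d\xi.$$
Closing the contour in the upper half-plane shows that $\Lambda_{u,k}1=0$. For $g=\phi_z$, the residue at $iy_z$ gives (A.6), which vanishes at every retained center. Since $|B|=1$ on the real line, (A.3) gives
$$|\Lambda_{u,k}g|\le\frac1\pi\int_0^\infty|g|\,d\!\left(\frac{\xi^2}{\xi^2+y_u^2}\right)=\frac1{\pi\Delta_u}\int_\Omega|g|\,\phi_u'\,dx.$$
Finally, $\Delta_u\ge\tanh\gamma\ge1/2$. $\square$

### A.3 THE BLASCHKE PRODUCT BEYOND THE HALO

Put $s_z=e^{-2\gamma(z-1)}$ and $Y_z=e^{-\gamma}y_z$. With $v=e^{2\gamma(x-1)}\in(0,1]$, we have
$$1+\phi_z(x)=\frac{2s_zv}{1+s_zv},\qquad Y_z^2=\frac{1+e^{-4\gamma}s_z}{1+s_z}. \tag{A.8}$$
In particular, $\Delta_z\asymp s_z$ for real $z\ge1$, and $|\Delta_z|\le Ce^{-2\gamma\delta}$ on the far lines.

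**Lemma A.3** (Exterior product)**.** *Suppose $\rho\le4$, and let $b_\infty=b(e^\gamma)$. There is an absolute constant $0<s_0\le e^{-8}$ such that*
$$\log b_\infty=-\Psi(\rho)/\lambda+O(1+\chi), \tag{A.9}$$
$$0<b(y_z)\le b_\infty e^{-cs_z/\lambda}\qquad(z\text{ real},\ z>x_{N+R}), \tag{A.10}$$
$$|b(y_z)|=b_\infty e^{O(|s_z|/\lambda)}\qquad(z\text{ complex},\ |s_z|\le s_0). \tag{A.11}$$

*Proof.* For $-N-R\le\ell\le R$, write $\eta_\ell=Y_{x_{N+\ell}}=\tanh a_\ell$. By (A.8),
$$\sinh^2a_\ell=\frac{e^{2\lambda\ell}+e^{-4\gamma}}{1-e^{-4\gamma}},\qquad a_\ell=\operatorname{arsinh}(e^{\lambda\ell})+O(e^{-2\gamma}).$$
Also $b_\infty=\exp(-2\sum_\ell a_\ell)$. There are $O(\gamma/\lambda)$ terms, and $\sum_{\ell<-N-R}e^{\lambda\ell}\le e^{-2\gamma}/\lambda$. Hence
$$-\log b_\infty=2\sum_{\ell=-\infty}^R\operatorname{arsinh}(e^{\lambda\ell})+O(\chi).$$
The integrand in (2) is increasing and bounded on $(-\infty,4]$. Comparing the sum with the integral proves (A.9).

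The same formulas give $\eta_\ell\le1-c$ and $\eta_\ell\le e^{\lambda\ell}+e^{-2\gamma}$. They also give $\eta_\ell\ge c$ when $-1\le\lambda\ell\le0$. Thus $\sum_\ell\eta_\ell\asymp1/\lambda$. Now
$$\frac d{dY}\log b(e^\gamma Y)=\sum_\ell\frac{2\eta_\ell}{Y^2-\eta_\ell^2}.$$
For $\eta_R<Y\le1$, this derivative is at least $c/\lambda$. Integrating from $Y_z$ to $1$ and using $1-Y_z\ge cs_z$ proves (A.10). In a fixed complex neighborhood of $1$, the derivative is $O(1/\lambda)$. Since $Y_z=1+O(|s_z|)$, this proves (A.11). $\square$

### A.4 UPPER BOUND

**Proposition A.4.** *For every analytic target, $\gamma\ge\gamma_0(f)$, and $\rho\le4$,*
$$E_p(f)\le C\mathcal E+Ch\gamma^{-1/p}\,e^{-\Psi(\rho)/\lambda+C\chi}. \tag{A.12}$$

*Proof.* For large $\gamma_0$ we have $R\le R_0$. In (A.2), replace each omitted feature, including those on the far lines, by its approximant from Lemma A.2(a). Then take real parts.

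For an omitted feature on the right, (A.8) gives $|\phi_z(x)-\phi_z(-1)|\le C|s_z|v$. Put $\sigma_\ell=e^{-2\lambda\ell}$. By (A.10), the omitted real centers contribute at most
$$Chb_\infty v\sum_{\ell>R}\sigma_\ell e^{-c\sigma_\ell/\lambda}\le Chb_\infty v\cdot\frac1\lambda\int_0^\infty e^{-cs/\lambda}\,ds\le Chb_\infty v.$$
The first inequality uses $\sigma_\ell\le C(\sigma_\ell-\sigma_{\ell+1})/\lambda$. By (A.11), the right far line contributes at most
$$Ce^{-2\gamma\delta}b_\infty e^{C\chi}v\le Chb_\infty e^{C\chi}v.$$
Use $\|v\|_p\le\gamma^{-1/p}$ and (A.9). Reflection gives the same estimate on the left. $\square$

### A.5 LOWER BOUNDS

Assume the hypotheses of Theorem 3.1. After a reflection and a change of sign, we may suppose $f'(1)>0$. Choose $\delta$ small and $\gamma_0$ large enough that $a_\gamma\ge c$ on $[1-2\delta,1+2\delta]$.

**Proposition A.5** (Boundary error)**.** *If $\rho\le4$, then*
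$$E_p(f)+C\mathcal E\ge ch\gamma^{-1/p}e^{-\Psi(\rho)/\lambda}.$$

*Proof.* Apply $\Lambda=\Lambda_{u,1}$ with $u=1$ to (A.2). The retained features vanish. For real $z>1$ we have $1\le y_z/y_u\le\sqrt2$. By (A.6) and (A.10), every omitted real center on the right contributes a positive amount, at least $chs_zb(y_z)$.

Consider the centers $x_{N+\ell}$ with
$$e^{-2}s_0\lambda\le e^{-2\lambda\ell}\le s_0\lambda.$$
There are at least $1/(2\lambda)$ of them. They satisfy $\ell>R$ because $s_0\le e^{-8}$, and $\ell\le R_0$ because $\chi$ is small. By (A.11), each contributes at least $ch\lambda b_\infty$. Their total is therefore at least $chb_\infty$.

For an omitted real center on the left, the last factor in (A.6) is at most $y_z^2/y_u^2\le2e^{-2\gamma}$. Since $\sum_j|w_j|\le C$, these centers contribute $O(b_\infty e^{-2\gamma})$. On the far lines, the last factor in (A.6) has modulus at most one. By (A.11), their contribution is $O(b_\infty e^{-2\gamma\delta})$. Both quantities are $O(h\chi b_\infty)$ and can be absorbed.

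Finally, $|\Lambda e|\le C\mathcal E$. Thus $|\Lambda f|\ge chb_\infty-C\mathcal E$. For every $q\in V_R$, (A.7) and Hölder's inequality give
$$|\Lambda f|=|\Lambda(f-q)|\le C\gamma^{1/p}\|f-q\|_p.$$
Equation (A.9) completes the proof. $\square$

**Proposition A.6** (Aliasing error)**.** *For $0\le R\le N$, we have $E_p(f)\ge c\mathcal E$.*

*Proof.* It suffices to treat $R=N$ and $p=1$. The retained centers then fill the grid in $[-3,3]$. Define
$$\Theta(t)=\prod_{j\in\mathbb Z}\tanh\frac{\gamma|t-x_j|}2.$$
The function $-\log\tanh(|s|/2)=2\sum_{n\ge1\text{ odd}}e^{-n|s|}/n$ has Fourier transform $\pi\tanh(\pi\omega/2)/\omega$. Periodization gives, off the grid,
$$-\log\Theta(t)=\frac{\pi^2}{2\lambda}+\sum_{n\ge1}\frac{\tanh(\pi^2n/\lambda)}n\cos\frac{2\pi n(t+1)}h.$$
Replacing each tanh by $1$ changes the sum by $O(1)$. Since $\sum_n\cos(n\theta)/n=-\log|2\sin(\theta/2)|$, we obtain
$$\Theta(t)^2\asymp e^{-\pi^2/\lambda}\sin^2\frac{\pi(t+1)}h. \tag{A.13}$$

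*Upper estimates for the product.* For real $t$,
$$|b(y_t)|=\prod_j\tanh\big(\tfrac12|\log y_t-\log y_j|\big).$$
By (A.4), each factor is at most the corresponding factor of $\Theta(t)$. For $t\in J\subset[-2,2]$, the factors of $\Theta$ with $|x_j|>3$ have product at least $\exp(-Ce^{-\gamma}/\lambda)\ge c$. Hence $b(y_t)^2\le Ce^{-\pi^2/\lambda}$ on $J$.

On the right far line, every factor of $b(y_z)$ has modulus at most one. By (A.8), those with $x_j\ge2$ have modulus at most $Ce^{-2\gamma\delta}\le e^{-1}$. There are at least $N/2$ such factors. By symmetry, $|b(y_z)|^2\le e^{-N}\le e^{-\pi^2/\lambda}$ on both far lines.

*Lower estimate for the product.* Fix $u\in[1-\delta,1-\delta/2]$, and let $I_u=[u-\delta/4,u+\delta/4]$. On $I_u$, the derivative in (A.4) is at least $\gamma(1-2e^{-\gamma\delta/2})$. Suppose $|t-u|\le1/\gamma$. If $x_j\in I_u$, apply this derivative bound and the concavity of tanh. If $x_j\notin I_u$, then $|\log y_t-\log y_j|\ge\gamma\delta/8$. In both cases,
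$$\tanh\big(\tfrac12|\log y_t-\log y_j|\big)\ge(1-2e^{-\gamma\delta/8})\tanh\frac{\gamma|t-x_j|}2.$$
There are $O(\gamma/\lambda)$ factors, so $|b(y_t)|\ge\Theta(t)/2$.

*Testing the target.* Apply $\Lambda_{u,2}$ to (A.1). By (A.6), the integrand is nonnegative on $I_u$. The interval $|t-u|\le1/\gamma$ has length at least $2h$, so by (A.13) it contributes at least $c\gamma^{-1}e^{-\pi^2/\lambda}$.

On $J\setminus I_u$, the last factor in (A.6) is at most $e^{-\gamma\delta/4}$. This set and the far lines together contribute $O(e^{-\gamma\delta/4}e^{-\pi^2/\lambda})$. Therefore $|\Lambda_{u,2}f|\ge c\mathcal E$. For $q\in V_R$, integrating (A.7) over $u$ gives
$$c\mathcal E\le\int_{1-\delta}^{1-\delta/2}|\Lambda_{u,2}(f-q)|\,du\le4\|f-q\|_1. \qquad\square$$

### A.6 PROOFS OF THE MAIN STATEMENTS

*Proof of Theorem 3.1.* Recall that $h=2/N$ and $\gamma=\lambda N/2$. For $\rho\le4$, combine Propositions A.4–A.6. For $\rho>4$, the aliasing term dominates (3), and Proposition A.6 gives the lower bound. For the upper bound, discard centers until $3\le\rho\le4$ and apply Proposition A.4. This suffices because $\Psi(3)\ge9+6\log2>\pi^2$. $\square$

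*Proof of Corollary 3.1.1.* By (3), the required accuracy holds if $\Psi(\rho)\ge\pi^2-\lambda\log(1/\lambda)$. Conversely, it implies the same inequality with an additional term $-O_{f,K}(\lambda)$ on the right. Since $\Psi'\ge2\operatorname{arsinh}1$ on $[0,\infty)$, the two thresholds differ by $O_{f,K}(\lambda)$ in $\rho$. Taylor expansion at $\rho_*$ has remainder $O(\lambda^2\log^2(1/\lambda))=O(\lambda)$. Dividing by $\lambda$ gives (4). $\square$

*Proof of Corollary 3.1.2.* Taking logarithms in (3) gives (5). For the second statement, fix $\gamma$ so large that $C\chi\le0.01/\lambda$ in (A.12). Then use $\Psi(\rho)\ge\Psi(0)>1.91$ and $1/\lambda=N/(2\gamma)$. $\square$

## B PROOF OF THE WIDTH–READOUT LAW

For the upper bound, we remove omitted features by interpolation at a sparse subset of the halo. For the lower bound, we continue the error into the complex plane and use the imaginary period of tanh.

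### B.1 REMOVAL WITH CONTROLLED COEFFICIENTS

**Lemma B.1** (Stable removal)**.** *There are absolute constants $\rho_1,C$ with the following property. Let $\lambda\le1/8$ and $n=\lfloor1/(4\lambda)\rfloor$. Suppose that $m$ is an integer with*
$$1\le m\le n/2,\qquad\lambda R\ge\log(n/m)+\rho_1.$$
*For $\Re z\ge x_{N+R}$, put $\vartheta_z=e^{-2\gamma(\Re z-x_{N+R})}$. Then some $q_z$ in the complex span of $V_R$ satisfies*
$$\|\phi_z-q_z\|_\infty\le4\vartheta_ze^{-\pi^2/\lambda},$$
*and its nonconstant coefficients have $\ell_1$ norm at most $C\vartheta_z(Cn/m)^{m-1}$.*

*Proof.* Let $\kappa=e^{-\rho_1}/n$, so that $e^{-\lambda R}\le\kappa m$. For $m\le k\le n$, let $\kappa\tau_k$ be the smallest number of the form $e^{-\lambda\ell}$, $\ell\in\mathbb Z$, that is at least $\kappa k$. Then
$$k\le\tau_k<ke^\lambda\le k+2\lambda k\le k+\tfrac12.$$
For large $\rho_1$, the corresponding indices satisfy $0\le\ell\le R$. Thus the distinct numbers $\sigma_k=\kappa^2\tau_k^2$ equal $s_{z_k}$ for retained centers $z_k$.

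Write $s=s_z$, so that $|s|\le\vartheta_z\kappa^2m^2$. Let $P_j$ be the Lagrange basis polynomials for $\sigma_m,\dots,\sigma_n$, and set
$$q_z=-1+\sum_{j=m}^n\frac s{\sigma_j}P_j(s)\,(1+\phi_{z_j}).$$
By (A.8) and the interpolation remainder for $s\mapsto v/(1+sv)$,
$$\phi_z-q_z=\frac{2sv}{1+sv}\prod_{k=m}^n\frac{v(\sigma_k-s)}{1+v\sigma_k}.$$
The product has at least $n/2\ge1/(16\lambda)$ factors, each of modulus at most $8e^{-2\rho_1}$. A sufficiently large absolute $\rho_1$ gives the error bound.

To bound the coefficients, use
$$|\sigma_k-s|\le\sigma_k(1+m^2/k^2),\qquad\sum_{k\ge m}m^2/k^2\le2m.$$
Also $\tau_k+\tau_j\ge k+j$ and $|\tau_k-\tau_j|\ge|k-j|-2\lambda j$, where $2\lambda j\le1/2$. These inequalities give
$$|P_j(s)|\le Ce^{2m}\,e^{8\lambda j(1+\log n)}\prod_{\substack{m\le k\le n\\k\ne j}}\frac{k^2}{|k^2-j^2|}.$$
The last product equals
$$\frac{2(n!)^2}{(n-j)!\,(n+j)!}\prod_{k=1}^{m-1}\frac{j^2-k^2}{k^2}\le2e^{-j^2/(2n)}\frac{j^{2(m-1)}}{((m-1)!)^2}.$$
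Since $\lambda\le1/(4n)$, we have $8\lambda j(1+\log n)\le j^2/(4n)+C$. Using $t^{m-1}e^{-t}\le(m-1)!$ at $t=j^2/(4n)$ gives
$$|P_j(s)|\le Ce^{2m}\frac{(4n)^{m-1}}{(m-1)!}.$$
Finally, $\sum_j|s|/\sigma_j\le2m\vartheta_z$ and $(m-1)!\ge(m/e)^{m-1}$. $\square$

*Proof of the upper bound in Theorem 4.1.* Put $Q=L/\log A$. Taking $A_0\ge e$ and $c_0$ small makes $Q$ large, with $Q\le L$. Choose $\lambda=1/L$, take $n$ as in Lemma B.1, and set
$$m=\lceil n/Q^2\rceil,\qquad R=\lceil(2\log Q+\rho_1)/\lambda\rceil.$$
The hypotheses of the lemma hold, and
$$(m-1)\log(Cn/m)\le\frac L{Q^2}\log(CQ^2)\le\tfrac12\log A.$$
Choose $N$ so that $\gamma\asymp\log Q$, $\gamma\ge\gamma_0(f)$, and $\gamma\delta\ge\rho$. The last condition ensures $R\le R_0$.

Apply Lemma B.1 and its reflection to all omitted features in (A.2), and take real parts. On either side, their coefficients weighted by $\vartheta_z$ have total absolute mass at most $Ch/\lambda+C\le C$. The resulting uniform error is at most $Ce^{-\pi^2/\lambda}\le\varepsilon$.

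The nonconstant coefficients have $\ell_1$ norm at most $C\sqrt A$. Evaluating the network at one point gives the same bound for its bias. The readout norm is therefore at most $A$ when $A_0$ is large. By (1), the width is $O(L\log Q)$. $\square$

Taking instead $m=1$, the same argument gives error $Ce^{-\pi^2/\lambda}$ and readout norm $C$ with $\rho=\log(1/\lambda)+O(1)$.

### B.2 NECESSARY HALO AND BANDWIDTH

We use the two-constants theorem (Ransford, 1995, Section 4.3). If a holomorphic function is bounded by $M\ge1$ on a domain and by $\epsilon\le1$ on a boundary arc, then its modulus at $\zeta$ is at most $M\epsilon^{\omega(\zeta)}$. Here $\omega$ is the harmonic measure of that arc.

**Lemma B.2.** *Suppose $\gamma\ge1$, $A\ge2$, and $q\in V_R$ has readout norm at most $A$ and satisfies $\|q-x^2\|_2\le e^{-L}\le1$. Then, with an absolute constant $C$,*
$$L\le Ce^\rho\log\big(A\gamma(\rho+2)\big), \tag{B.1}$$
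$$L\le C\big(\lambda^{-1}+\log(A\gamma)\big). \tag{B.2}$$

*Proof.* The error $g=q-x^2$ satisfies $|g'|\le3A\gamma$ on $\Omega$. Hence
$$\|g\|_\infty^2\le\|g\|_2^2+2\int_\Omega|gg'|\,dx\le13A\gamma e^{-L}=:\epsilon^2.$$
If $\epsilon\ge1$, both conclusions are immediate. Otherwise put $F(\zeta)=g(1+\zeta/\gamma)$, so that $|F|\le\epsilon$ on $[-2,0]$. In this variable the network has period $i\pi$. Consequently,
$$F(\zeta+i\pi)-2F(\zeta)+F(\zeta-i\pi)=2\pi^2/\gamma^2. \tag{B.3}$$

*The halo.* Let $\theta=\pi/2-1/(\rho+2)>1$, and define
$$D=\big(\{\Re\zeta>-2,\ |\Im\zeta|<\theta\}\cup\{\Re\zeta>\rho+1\}\big)\setminus[-2,0].$$
All scaled centers $t_j=\gamma(x_j-1)$ are less than $\rho$. Each feature is therefore holomorphic on $D$ and bounded there by $\max\{\tan\theta,\coth1\}\le\rho+2$. Thus $F(\zeta)/(\zeta+3)^2$ is bounded by $CA(\rho+2)$ on $D$.

Let $\omega$ be the harmonic measure of the slit $[-2,0]$ in $D$. Comparison with a fixed slit rectangle gives $\omega\ge c$ on $1+i[-\frac12,\frac12]$. The map $\zeta\mapsto\sinh(\pi(\zeta-1)/(2\theta))$ takes the half-strip $\{\Re\zeta>1,\ |\Im\zeta|<\theta\}$ onto the right half-plane. Computing harmonic measure there gives
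$$\omega(\rho+2)\ge c\,e^{-\pi(\rho+1)/(2\theta)}\ge ce^{-\rho}.$$
Harnack's inequality in $\{\Re\zeta>\rho+1\}$ gives the same bound at $\rho+2\pm i\pi$. Applying the two-constants theorem at these three points and using (B.3), we obtain
$$\gamma^{-2}\le CA(\rho+2)^3\,\epsilon^{ce^{-\rho}}.$$
Taking logarithms proves (B.1).

*The bandwidth.* Let $P(\zeta)=\prod_{|t_j|\le5}\cosh(\zeta-t_j)$. This product has at most $11/\lambda$ factors. The function $FP$ is holomorphic on the square $|\Re\zeta|,|\Im\zeta|<4$ and bounded there by $Ae^{C/\lambda}$. On $[-2,0]$ it is bounded by $\epsilon e^{C/\lambda}$.

At $\zeta=0$ and $\zeta=\pm i\pi$, we have $|P|\ge1$. Apply the two-constants theorem to $e^{-C/\lambda}FP$ on the square slit along $[-2,0]$. Equation (B.3) at $\zeta=0$ then gives
$$\gamma^{-2}\le Ae^{C/\lambda}\epsilon^c,$$
which proves (B.2). $\square$

*Proof of the lower bound in Theorem 4.1.* Again put $Q=L/\log A$, with $A_0\ge e$ and $c_0$ small. We may suppose $W\le L^2$, since otherwise the conclusion holds. By (1), $\gamma,\rho\le W$. Therefore
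$$M:=\log\big(A\gamma(\rho+2)\big)\le\log A+C\log L.$$
For sufficiently small $c_0$, (B.2) gives $1/\lambda\ge cL$. Also,
$$L/M\ge c\min\{Q,L/\log L\}\ge c\sqrt Q.$$
Equation (B.1) now gives $\rho\ge\frac12\log Q-C\ge\frac14\log Q$. Hence
$$W\ge\frac{2\rho}\lambda\ge cL\log Q. \qquad\square$$

For bounded $A$ and $W\le L^{O(1)}$, (B.1) gives $\rho\ge\log L-\log\log L-O(1)$. This is the necessary halo stated in Section 4.
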